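# One Split, Two Squares: An Elementary Proof of Risk Reduction from Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency penalties ask a model to make matching predictions on related views of an input. The main theorem of the SIGMA paper (Anonymous, 2026) determines when such a penalty lowers the risk of a fixed-feature least-squares model. Its proof whitens the design, diagonalizes the penalty, and tracks the noise covariance in each eigendirection. We prove the whole theorem by splitting one vector into two parts and expanding its square twice, once in the prediction metric and once in the penalty. The first expansion shows that the penalty cannot enlarge the noise. The second gives the exact condition for strict improvement. The proof invokes no outside theorem, uses no matrix square root or eigenvalue, and does not need independent noise.

## 1 Introduction

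A labeled example can often be presented in several views whose correct outputs are related in a known way. SIGMA (Anonymous, 2026) applies this idea to language models that must follow edited guidance: it supervises two views of each input and penalizes disagreement between their aligned scores. Its Theorem 4.1 explains the benefit in a linear proxy. If the best predictor is equivariant, the penalty never increases the realized error, and a trace condition decides whether the expected error strictly falls. Otherwise, the variance removed must exceed the squared bias introduced.

The delicate point is that *strict improvement must be characterized for an arbitrary noise covariance*. Views share their labels, and the noise may be singular or poorly aligned with the design. The penalty can then increase the variance of individual linear functionals (Section 3).

The original proof handles this by expressing both the gain and the trace condition in a whitened eigenbasis. It is the only earlier proof of the whole theorem that we know. Classical proximal inequalities (Rockafellar, 1976) avoid eigenvectors and give the realized-error bound, but their equality case must still be connected to the trace.

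Our question is: *Can one calculation give both the inequality and its strictness condition?* We split the unpenalized noise into the part that the penalty keeps and the part that it removes. The normal equation turns each cross term between these parts into a square, and the theorem follows.

The paper contributes the following:

- **A short, complete proof.** Two expansions of a square give every clause of the theorem. Section 4 presents the idea and the statement, and Appendix A.1 contains the entire proof.
- **Fewer ingredients.** The argument needs neither spectral theory nor a characterization of fixed points or null spaces (Section 5.1).
- **A quantitative criterion.** The same two lines bound the variance removed above and below by multiples of the trace (Section 5.2).

## 2 Related Work

**Consistency and equivariance.** Elesedy & Zaidi (2021) obtain a strict benefit from equivariance by viewing group averaging as an orthogonal projection. Nembe (2026) uses this projection to balance removed error against a symmetry defect in covariance estimation. Yang et al. (2023) compare consistency regularization with data augmentation, giving exact risks for a hard constraint and bounds for a soft penalty under isotropic noise. The closest work is Anonymous (2026, Theorem 4.1 and Appendices B.3–B.4), which covers every finite penalty and unequal covariances. The model and theorem below are theirs, and our contribution is the proof.

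**Ridge regression.** The estimator is a generalized ridge estimator, whose bias–variance trade-off is classical (Hoerl & Kennard, 1970; Theobald, 1974). With isotropic noise, a standard matrix expansion shows that ridge has a smaller covariance matrix than least squares. That ordering fails in the present model. We keep the usual bias–variance decomposition and compare the noise vectors realization by realization.

**Proximal steps and parallel sums.** A proximal step (Moreau, 1965) increases neither the distance to a minimizer (Rockafellar, 1976) nor the objective (Güler, 1991); see Peypouquet & Sorin (2009, Section 3.2). Our two expansions are the exact quadratic forms of these two estimates, and we claim neither as new in isolation. The split itself is the division of a current between parallel networks, which underlies the parallel sum of Anderson & Duffin (1969). Our observation is that the two expansions, applied together to the centered estimators, give the trace criterion directly.

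## 3 Preliminary Study

A two-dimensional example shows what a proof has to accommodate.

**Diagnostic.** In the model of Section 4.1, take one input and one edit, with $A=I_2$, $B=\operatorname{diag}(1,0)$, and $\lambda=1/2$. Then $S=\operatorname{diag}(1,1/2)$ and $C=\operatorname{diag}(0,1/4)$. A response $(p,q)$ gives $\widehat w_0=(p,q)$ and $\widehat w_\lambda=(p,q/2)$. We use responses with a uniformly random sign, so the target is $w^\dagger=0$.

**Findings.** For the response $\pm(2,0)$, the penalty changes nothing, although the noise and the penalty are both nonzero. For the response $\pm(2,2)$, the squared $S$-error falls from $6$ to $9/2$. Yet the variance of the difference between the two coordinates rises from $0$ to $1$.

**Implication.** The theorem cannot be proved by ordering covariance matrices. A proof must use the $S$-metric and detect whether $C$ acts on the noise. This suggests expanding the noise in exactly these two quadratic forms.

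## 4 Method

### 4.1 The Fixed-Feature Proxy

**Data and objective.** Each input $i=1,\dots,n$ has a fixed feature matrix $A_i\in\mathbb R^{h\times d}$ and a fixed finite law over edits $e$. The aligned edited view has features $B_{ie}\in\mathbb R^{h\times d}$. All views reuse one random response $t_i\in\mathbb R^h$ with finite second moments. For $\lambda\ge0$, the estimator $\widehat w_\lambda$ minimizes

$$
\widehat{\mathcal L}_\lambda(w)=\frac1{4n}\sum_i\mathbb E_e\big[\|A_iw-t_i\|_2^2+\|B_{ie}w-t_i\|_2^2\big]+\frac{\lambda}{2n}\sum_i\mathbb E_e\|(B_{ie}-A_i)w\|_2^2. \tag{1}
$$

This is Eq. (B.6) of Anonymous (2026). The target $w^\dagger$ minimizes $\mathbb E\widehat{\mathcal L}_0$, where $\mathbb E$ averages over the responses.

**Gram matrices.** Set $\tau=4\lambda$ and

$$
S=\frac1{2n}\sum_i\mathbb E_e\big[A_i^\top A_i+B_{ie}^\top B_{ie}\big],\qquad
C=\frac1{4n}\sum_i\mathbb E_e\big[(B_{ie}-A_i)^\top(B_{ie}-A_i)\big]\succeq0. \tag{2}
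$$

As in the original theorem, assume $S\succ0$. We write $\|z\|_H^2=z^\top Hz$.

**Risk, variance, and bias.** The risk is $\mathcal R_\lambda=\mathbb E\|\widehat w_\lambda-w^\dagger\|_S^2$. The variance is $\mathcal V_\lambda=\mathbb E\|\widehat w_\lambda-\mathbb E\widehat w_\lambda\|_S^2$, and the bias is $a_\lambda=\mathbb E\widehat w_\lambda-w^\dagger$.

### 4.2 Splitting the Noise

Let $x$ and $y$ be the centered versions of $\widehat w_0$ and $\widehat w_\lambda$, and let $r=x-y$ be the noise removed. The normal equation reads $Sr=\tau Cy$. Expanding $x=y+r$ therefore gives

$$
\begin{aligned}
\|x\|_S^2-\|y\|_S^2&=\|r\|_S^2+2\tau\|y\|_C^2,\\
\tau\|x\|_C^2&=2\|r\|_S^2+\tau\|y\|_C^2+\tau\|r\|_C^2.
\end{aligned} \tag{3}
$$

The mean of the first line is the variance removed. The mean of the second is $\tau\operatorname{tr}[C\operatorname{Cov}(\widehat w_0)]$. Both right sides are nonnegative, and they vanish together.

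### 4.3 Risk Reduction

**Theorem 4.1 (Risk reduction from equivariance; Anonymous, 2026).** *In the model of Section 4.1, the following statements hold.*

1. *If $Cw^\dagger=0$, then for every realization of the responses and all $\lambda\ge0$,*
$$\|\widehat w_\lambda-w^\dagger\|_S^2\le\|\widehat w_0-w^\dagger\|_S^2.$$
2. *If $Cw^\dagger=0$ and $\lambda>0$ is fixed, then $\mathcal R_\lambda<\mathcal R_0$ if and only if $\operatorname{tr}[C\operatorname{Cov}(\widehat w_0)]>0$.*
3. *For arbitrary $w^\dagger$ and fixed $\lambda\ge0$,*
$$\mathcal R_0-\mathcal R_\lambda=(\mathcal V_0-\mathcal V_\lambda)-\|a_\lambda\|_S^2.$$
*Hence $\mathcal R_\lambda<\mathcal R_0$ if and only if the variance removed is larger than the squared bias.*

Appendix A.1 proves the theorem starting from Eq. (1).

## 5 Comparison and Consequences

### 5.1 Comparison of Proofs

Table 1 compares our argument with the original proof and with the shortest alternative we could assemble from standard proximal results.

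Table 1: **Ingredients used after the normal equation.** All three routes also use the bias–variance decomposition. The proximal route is our reconstruction and is not a published proof of this theorem.

| Route | Preparation | Realized error | Strictness criterion |
|---|---|---|---|
| Original | Whiten by $S^{-1/2}$, diagonalize the penalty, and compute the whitened noise covariance | Shrink each eigencoordinate | Write the gain and the trace as spectral sums and compare them |
| Proximal | Identify the estimator as a proximal map in the $S$-metric | Prove firm nonexpansiveness | Show that equality forces a fixed point, that the fixed points form $\ker C$, and that $x^\top Cx=0$ forces $Cx=0$ |
| **This paper** | Subtract means | Expand a square | Expand the same square in $C$ |

Compared with the original proof, ours removes all of the spectral machinery. The saving over the proximal route is smaller and lies in the strictness criterion. Our first expansion is the calculation behind firm nonexpansiveness, and our second replaces the three steps of the equality case.

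The original proof also produces a spectral formula for the risk, which is not part of Theorem 4.1. Appendix A.3 recovers it and confirms that our variance and bias terms agree with the original ones.

### 5.2 Size of the Gain

Equation (3) also shows that the trace controls how much variance is removed.

**Corollary 5.1 (Two-sided trace bound).** *Let $T=\operatorname{tr}[C\operatorname{Cov}(\widehat w_0)]$. For every fixed $\lambda\ge0$, whether or not $Cw^\dagger=0$,*

$$
\frac{2\lambda}{1+2\lambda}\,T\;\le\;\mathcal V_0-\mathcal V_\lambda\;\le\;8\lambda\,T. \tag{4}
$$

The proof is in Appendix A.2.

## 6 Conclusion

The risk-reduction theorem for SIGMA follows from the relation $Sr=\tau Cy$ between removed and retained noise. Pairing this relation with $y$ gives the error comparison, and pairing it with $r$ gives the strictness criterion. Like the original result, this concerns a fixed-feature squared-loss proxy and makes no claim about cross-entropy fine-tuning or unseen inputs.

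## AI Use Statement

An AI model wrote this paper, including its proofs. The proofs have not been formally verified.

## A Theoretical Analysis and Proofs

### A.1 Complete Proof of Theorem 4.1

**Proof roadmap.** We center the normal equation, expand two squares, and read off the three claims. Nothing from Appendices A.2–A.3 is used.

*Proof.* Up to a term free of $w$, the objective (1) is $\frac12w^\top(S+\tau C)w-b^\top w$, where $b=\frac1{2n}\sum_i\mathbb E_e(A_i+B_{ie})^\top t_i$. Since $S+\tau C\succ0$, the minimizers are unique and satisfy

$$
(S+\tau C)\widehat w_\lambda=b=S\widehat w_0,\qquad Sw^\dagger=\mathbb Eb.
$$

In particular, $\mathbb E\widehat w_0=w^\dagger$. Put $x=\widehat w_0-w^\dagger$, $y=\widehat w_\lambda-\mathbb E\widehat w_\lambda$, and $r=x-y$. The mean and the centered part of the first equation give

$$
(S+\tau C)a_\lambda=-\tau Cw^\dagger,\qquad Sr=\tau Cy. \tag{A.1}
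$$

Expand $x=y+r$ in the forms $S$ and $\tau C$. By Eq. (A.1), the cross terms are $y^\top Sr=\tau\|y\|_C^2$ and $\tau r^\top Cy=\|r\|_S^2$. Thus, for every realization and every $\lambda\ge0$,

$$
\begin{aligned}
\Delta:=\|x\|_S^2-\|y\|_S^2&=\|r\|_S^2+2\tau\|y\|_C^2,\\
\tau\|x\|_C^2&=2\|r\|_S^2+\tau\|y\|_C^2+\tau\|r\|_C^2.
\end{aligned} \tag{A.2}
$$

*Claim 1.* If $Cw^\dagger=0$, then Eq. (A.1) gives $a_\lambda=0$, so $y=\widehat w_\lambda-w^\dagger$. The claim is then $\Delta\ge0$, which holds by Eq. (A.2).

*Claim 2.* In the same case, $\mathcal R_0-\mathcal R_\lambda=\mathbb E\Delta$. Both lines of Eq. (A.2) are nonnegative, and each is zero exactly when $r=0$ and $\tau\|y\|_C^2=0$. A nonnegative random variable has mean zero exactly when it vanishes almost surely. For $\tau>0$, therefore, $\mathbb E\Delta>0$ if and only if $\mathbb E\|x\|_C^2=\operatorname{tr}[C\operatorname{Cov}(\widehat w_0)]$ is positive.

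*Claim 3.* In general, $\widehat w_\lambda-w^\dagger=y+a_\lambda$ with $\mathbb Ey=0$, so $\mathcal R_\lambda=\mathcal V_\lambda+\|a_\lambda\|_S^2$. Subtract this from $\mathcal R_0=\mathcal V_0$. □

### A.2 Proof of the Two-Sided Trace Bound

*Proof of Corollary 5.1.* The inequality $\|v-u\|_2^2\le2\|u\|_2^2+2\|v\|_2^2$ and Eq. (2) give $\|r\|_C^2\le\|r\|_S^2$. Comparing the two lines of Eq. (A.2) term by term yields

$$
\tfrac12\Delta\le\tau\|x\|_C^2\le(2+\tau)\Delta.
$$

Take expectations and substitute $\mathbb E\Delta=\mathcal V_0-\mathcal V_\lambda$, $\mathbb E\|x\|_C^2=T$, and $\tau=4\lambda$. □

### A.3 Agreement with the Spectral Risk Formula

Let $u_j$ be an orthonormal eigenbasis of $S^{-1/2}CS^{-1/2}$, with eigenvalues $\kappa_j$. For a vector $z$, write $z_j=u_j^\top S^{1/2}z$, so that $\|z\|_S^2=\sum_jz_j^2$. The signal and noise parameters of Anonymous (2026) are $\beta_j=w^\dagger_j$ and $\omega_j=\mathbb Ex_j^2$, because their whitened noise is $S^{-1/2}(b-\mathbb Eb)=S^{1/2}x$.

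Multiplying Eq. (A.1) by $u_j^\top S^{-1/2}$ gives $(1+\tau\kappa_j)(a_\lambda)_j=-\tau\kappa_j\beta_j$ and $(1+\tau\kappa_j)y_j=x_j$. Hence

$$
\|a_\lambda\|_S^2=\sum_j\frac{(\tau\kappa_j\beta_j)^2}{(1+\tau\kappa_j)^2},\qquad
\mathcal V_\lambda=\sum_j\frac{\omega_j}{(1+\tau\kappa_j)^2}. \tag{A.3}
$$

The sum of these two expressions is the risk formula in their Theorem B.6, and Claim 3 is their Eq. (B.17).
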